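# Low-Degree Limits on Reconstructing Point Sets on a Loop from Distance Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a low-degree polynomial can learn about a random point set on a loop from its exact unassigned distances when some points, called anchors, are revealed. The loop has an odd number $M$ of cells, and each non-anchor cell is occupied independently with probability $N/M\le 1/2$. A typical distance then occurs about $\kappa=N^2/M$ times. For $N=M^{1-\beta}$ with $0<\beta<1/4$, and about $\gamma\kappa$ random anchors, we compute the limiting optimal signal-to-noise ratio at every fixed degree. It has a sharp threshold at $\gamma=2\ln2-1$. At or below the threshold, no polynomial of fixed degree separates an occupied cell from an empty one by asymptotically more than one standard deviation. Above it, polynomials of bounded degree classify a cell with arbitrarily small error. We also prove that whenever $\kappa\to\infty$, the ratio vanishes if the degree and the number of anchors sum to at most $\kappa^{1/25}$. These results limit the polynomial initializers available to distance distribution matching, and they relate the difficulty of recovery to the mutual information between a point and a distance.

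## I. Introduction

In the beltway problem, points lie on a loop and must be recovered from the multiset of their pairwise distances. After discretization, the configuration is a vector $\mathbf x\in\{0,1\}^{\mathbb Z_M}$ and the data are the counts
$$c_y=\sum_{i\in\mathbb Z_M}x_ix_{i+y},\qquad y\in\mathbb Z_M .$$
The problem arises in cyclic peptide sequencing and is a basic model of crystallographic phase retrieval.

Huang and Dokmanić [1] fit these counts by projected gradient descent, a method they call distance distribution matching. They prove linear convergence near a solution and propose a spectral initializer to get there. They expect the combination to succeed on random configurations whose distances are mostly distinct. Their simulations deteriorate as distances repeat, which they explain heuristically through mutual information.

This paper asks whether a better initializer could overcome repeated distances. We allow any polynomial of limited degree in the counts, and we give it some true point locations for free. With about $N$ points, the answer is governed by the mean multiplicity $\kappa=N^2/M$ of a distance.

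*a) A sharp threshold.* For $N=M^{1-\beta}$ with $0<\beta<1/4$, the number of random anchors at which bounded-degree polynomials begin to separate occupied cells from empty ones by arbitrarily many standard deviations is $(2\ln2-1)\kappa$ (Theorem 1).

*b) A bound at high degree.* At every density up to $1/2$, once $\kappa\to\infty$, a polynomial is asymptotically no better than a guess that ignores the distances, provided its degree and the number of anchors sum to at most $\kappa^{1/25}$ (Theorem 2).

### A. Related Work

Combinatorial reconstruction on the line and the loop was studied by Lemke et al. [2]. On the line, Jaganathan et al. [3] recover random signals of sparsity $O(M^{1/2-\epsilon})$. On the loop, Elser [4] and Elser et al. [5] studied the cost of recovery empirically. The latter proposed $N^2/M$ as the hardness parameter and observed running times exponential in it. Huang and Xu [6] prove a worst-case hardness result for Fourier phase retrieval, which does not address random point sets. We know of no published low-degree lower bound for the random beltway problem.

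Measuring the difficulty of estimation by polynomial degree is due to Schramm and Wein [7]. Wein [8] and Sohn and Wein [9] bound the variance of an estimator by expanding it in the underlying independent variables, and we use that idea. The sharp thresholds in [9] concern observations with independent noise in every entry. Our counts have no noise and are strongly dependent.

Montanari and Wein [10] showed that trees govern constant-degree estimation of a spiked matrix. Our tree recursion resembles the hidden-clique recursion of Deshpande and Montanari [11] with the linear term removed, as in orthogonal message passing [12]. The trees themselves are those of Schröder's fourth problem [13].

A low-degree bound is an unconditional statement about polynomials. It need not extend to all efficient algorithms [14], and we claim no such extension.

### B. Uniqueness

The counts are unchanged by shifts and reflections, and anchors remove this ambiguity. Suppose that an anchor set of size $r$ shares at most $r/2$ cells with each of its images under a nontrivial shift or a reflection. Then another congruent copy of the configuration contains the anchors with probability at most $2M(N/M)^{r/2}$. This vanishes for $r\ge4\log_2M$, so in that range our bounds are not an effect of these symmetries. We neither assume nor prove uniqueness up to congruence. See [15] for recent results on stability.

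### C. Our Approach and Paper Outline

A polynomial in the counts does not depend on the Fourier phases of $\mathbf x$. Differentiating this invariance gives linear relations among its mean derivatives, known in physics as Ward identities. In a suitable norm, these relations express the signal through quantities that the variance controls.

Section II sets up the problem and the identities. Section III states the theorems and their consequences, and Section IV concludes. The proofs of the lemmas and theorems are in the Appendices.

## II. The Anchored Beltway Problem

Throughout, $M$ is odd, $0<\rho\le1/2$, and
$$N=\rho M,\qquad \kappa=N^2/M,\qquad \sigma^2=\rho(1-\rho),\qquad V=M\sigma^2 .$$

**Problem 1 (Anchored Beltway).** A set $A\subset\mathbb Z_M$ is given, with $x_a=1$ for $a\in A$. The other entries of $\mathbf x$ are independent Bernoulli$(\rho)$ variables. From the counts $(c_y)$, decide whether a given cell $b\notin A$ is occupied.

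Let $\mathcal F_D$, $D\ge1$, be the real polynomials of degree at most $D$ in the counts. Their coefficients may depend arbitrarily on $A$ and $b$. With $A$ held fixed and $0/0=0$, define
$$\mathrm{SNR}_D(A,b)=\sup_{F\in\mathcal F_D}\frac{\big|\mathbb E[F\mid x_b=1]-\mathbb E[F\mid x_b=0]\big|^2}{\operatorname{Var}F}.$$
Allowing complex coefficients does not change the supremum.

### A. Invariant Polynomials

Let $\chi(t)=\exp(2\pi\mathrm it/M)$, $\hat x_k=\sum_ix_i\chi(-ki)$ and $\partial_i=\partial/\partial x_i$. Set
$$\tau_k=\frac{\partial}{\partial\hat x_k}=\frac1M\sum_i\chi(ki)\partial_i,\qquad \tau_k^{(m)}=\sum_{l_1+\dots+l_m=k}\tau_{l_1}\cdots\tau_{l_m}=\frac1M\sum_i\chi(ki)\partial_i^m .$$
The Laplacian is $\Delta=M\tau_0^{(2)}$.

For a tuple $\mathbf k=(k_1,\dots,k_n)$, write $\tau_{\mathbf k}=\prod_j\tau_{k_j}$ and $\hat x_{\mathbf k}=\prod_j\hat x_{k_j}$. Let $\nu_k(\mathbf k)$ be the number of entries equal to $k$ minus the number equal to $-k$. The tuple is *balanced* if all $\nu_k(\mathbf k)$ vanish. An *invariant polynomial* is a linear combination of the $\hat x_{\mathbf k}$ with $\mathbf k$ balanced and of length at most $2D$.

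**Lemma 1.** *As functions on $\{0,1\}^M$, the complex polynomials of degree at most $D$ in the counts are exactly the invariant polynomials $F$ with $\Delta F=0$.*

From now on $F$ denotes such a harmonic representative.

### B. Mean Derivatives

Let $\mathcal U$ be the space of polynomials in the $\tau_k$ with no constant term. Terms of degree above $2D$ annihilate $F$ and are always discarded. Define
$$\Lambda(u)=\mathbb E[uF],\qquad u\in\mathcal U,$$
where $u$ acts by differentiation. For a positive symmetric weight $\omega$ on tuples, put
$$\|u\|_\omega^2=\min\sum_n\sum_{\mathbf k\in\mathbb Z_M^n}n!\,V^{-n}\omega(\mathbf k)\,|u(\mathbf k)|^2. \tag{1}$$
The minimum is over arrays with $u=\sum u(\mathbf k)\tau_{\mathbf k}$, and the symmetric array attains it. Distinct monomials are orthogonal.

For $\omega\equiv1$ we write $\|u\|$ and $\langle\cdot,\cdot\rangle$, with $\|1\|=1$. If $u=\sum\check u(\mathbf i)\partial_{i_1}\cdots\partial_{i_n}$ with $\check u$ symmetric, Parseval's identity gives $\|u\|^2=\sum n!\,\sigma^{-2n}|\check u(\mathbf i)|^2$.

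We also need the series
$$w(t)=\frac{\mathrm e^t-1}{1+\rho(\mathrm e^t-1)}=\sum_{m\ge1}w_mt^m .$$
Here $w_1=1$, and $w_m\to1/m!$ as $\rho\to0$. Since $|w|\le1$ on $|t|\le1/2$, we have $|w_m|\le2^m$. Three linear maps act on $\mathcal U$:

- $\Pi$ keeps the balanced monomials $\tau_{\mathbf k}$.
- $\mathsf P$ keeps the monomials $\partial_{i_1}\cdots\partial_{i_n}$ whose indices are distinct and outside $A$.
- $\mathsf S$ substitutes $w(\partial_i)$ for $\partial_i$, or equivalently $\sum_mw_m\tau_k^{(m)}$ for $\tau_k$.

**Lemma 2.** *We have $\mathbb E[F\mid x_b=1]-\mathbb E[F\mid x_b=0]=\Lambda(w(\partial_b))$ and*
$$\sqrt{\operatorname{Var}F}=\sup_{\|u\|\le1}|\Lambda(\mathsf{SP}u)| .$$

Finally, let $\alpha_k=\sum_{a\in A}\chi(ka)$ and
$$B_k=(1-\rho)\alpha_k+V\sum_{m\ge2}w_m\tau_k^{(m)}-\sigma^2\sum_{a\in A}\chi(ka)\,w(\partial_a). \tag{2}$$
For each unbalanced monomial $\mu=\tau_{\mathbf k}$, fix some $k$ with $\nu_k(\mathbf k)>0$ and set
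$$\mathsf W\mu=\frac{\mu\,(\tau_{-k}B_k-\tau_kB_{-k})}{\nu_k(\mathbf k)} . \tag{3}$$
Set $\mathsf W\mu=0$ for balanced $\mu$, and extend linearly.

**Lemma 3.** *For every invariant $F$ and every $u\in\mathcal U$, $\ \Lambda(u)=\Lambda(\Pi u)+\Lambda(\mathsf Wu)$.*

## III. Analysis of Difficulty of Recovery

### A. The Anchor Threshold

By a *tree* we mean a rooted tree whose root has at least one child. Every other vertex is a *leaf*, with no children, or an *inner vertex*, with at least two. Let $\ell(T)$ be the number of leaves. Summing over isomorphism classes, define
$$\Sigma_D(\gamma)=\sum_{T\text{ with at most }D\text{ edges}}\frac{\gamma^{\ell(T)}}{|\operatorname{Aut}T|}.$$
For example, $\Sigma_1=\gamma$, $\Sigma_2=\gamma+\gamma^2/2$ and $\Sigma_3=\gamma+\gamma^2+\gamma^3/6$.

**Theorem 1.** *Fix $0<\beta<1/4$ and $\gamma>0$, and let $\rho=M^{-\beta}$. Put each cell other than $b$ into $A$ independently with probability $\gamma\rho^2$, so that $|A|\approx\gamma\kappa$. As $M\to\infty$:*

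1. *For every fixed $D$, $\ \mathrm{SNR}_D(A,b)\to\Sigma_D(\gamma)$ in probability.*
2. *If $\gamma\le2\ln2-1$, then $\sup_D\Sigma_D(\gamma)=\mathrm e^\lambda-1\le1$, where $\lambda$ is the least positive root of $1+2\lambda-\mathrm e^\lambda=\gamma$.*
3. *If $\gamma>2\ln2-1$, then $\sup_D\Sigma_D(\gamma)=\infty$. Moreover, for every $\epsilon>0$ there is a fixed $D$ such that, with probability tending to one over $A$, thresholding some $F\in\mathcal F_D$ decides $x_b$ with both conditional error probabilities at most $\epsilon$.*

The proof is in Appendix B. The root of a tree stands for $b$, the leaves for anchors, the inner vertices for unknown points, and the edges for distances.

### B. Few Anchors and High Degree

**Theorem 2.** *There is an absolute constant $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$ and $D+|A|\le\kappa^{1/25}$, then for every $b\notin A$,*
$$\mathrm{SNR}_D(A,b)\le20\,\kappa^{-1/2}.$$

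The proof is in Appendix C. The anchors are arbitrary, and the theorem includes the dense case $\rho=1/2$. For $N\ge M^{1/2+\epsilon}$, the excluded degrees reach a power of $M$.

### C. Consequences for Distance Distribution Matching

*1) Initialization.* Since $\operatorname{Cov}(F,x_b)$ is $\sigma^2$ times the gap between the conditional means,
$$\min_{F\in\mathcal F_D}\mathbb E(F-x_b)^2=\sigma^2\big(1-\sigma^2\,\mathrm{SNR}_D(A,b)\big).$$
Under the hypotheses of Theorem 2, every initializer $\mathbf z$ with entries in $\mathcal F_D$ therefore satisfies
$$\mathbb E\|\mathbf z-\mathbf x\|_2^2\ge(1-5\kappa^{-1/2})(M-|A|)\sigma^2 .$$
Guessing $\rho$ outside $A$ already achieves $(M-|A|)\sigma^2$.

For a starting vector depending only on $A$, the bound covers $D$ unnormalized power iterations with any matrix linear in the counts, including the spectral matrix of [1]. It also covers $\lfloor\log_3D\rfloor$ unprojected gradient steps on the squared misfit of the counts, with preset step sizes. It does not cover projection, pruning or line search.

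*2) Noise.* Suppose that the distances are perturbed independently, then smoothed and binned as in [1]. Given $\mathbf x$, every joint cumulant of the unnormalized noisy histogram is linear in the counts. The conditional mean of a degree-$D$ polynomial in that histogram thus lies in $\mathcal F_D$. It has the same gap and no larger variance, so our upper bounds on the ratio hold at every noise level.

*3) Mutual information.* Take $A=\emptyset$ and $\kappa\to\infty$. Let $X$ be a uniformly chosen point of the configuration, and let $Y$ be the clockwise distance to a second, independently chosen point. Then $H(X)=H(Y\mid X)=\ln c_0$, and Jensen's inequality gives
$$\ln\Big(c_0^4\Big/\sum_yc_y^2\Big)\le H(Y)\le\ln M .$$
Counting quadruples gives $\mathbb E\sum_yc_y^2\le M\kappa^2+O(M\kappa)$. Also $\sum_yc_y^2\ge c_0^4/M$, and $c_0/N\to1$ in probability. Hence, in probability,
$$I(X;Y)=\ln(M/N)+o(1),\qquad H(X\mid Y)=\ln\kappa+o(1).$$
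The critical fraction of revealed points in Theorem 1 is thus asymptotically $(2\ln2-1)\,\mathrm e^{-I(X;Y)}$. In this model, the heuristic measure of [1] determines an exact threshold.

## IV. Conclusion

Huang and Dokmanić expect their local guarantee to become global when distances are mostly distinct. On the loop, Theorem 2 shows that low-degree initialization cannot carry such a guarantee into the regime $\kappa\to\infty$. Theorem 1 gives the exact amount of side information that bounded degree requires to classify a cell when $N=M^{1-\beta}$ and $0<\beta<1/4$.

Several questions remain. The constant $2\ln2-1$ is proved only for fixed degree and in that range of $\beta$. Above the threshold we classify individual cells, which is weaker than recovering the whole configuration. The exponent $1/25$ has not been optimized.

## Appendix A. Proofs of the Lemmas

### A. Proof of Lemma 1

Since $c_y=M^{-1}\sum_k\hat x_k\hat x_{-k}\chi(ky)$, polynomials of degree at most $D$ in the counts are invariant. Conversely, each $\hat x_k\hat x_{-k}$ is linear in the counts, and $\hat x_0=c_0$ on the cube. A balanced monomial of degree at most $2D$ is a product of at most $D$ such factors.

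The harmonic reduction is classical [16]. The invariant polynomial $p=\sum_i(x_i^2-x_i)$ vanishes on a sphere containing the cube. The map $G\mapsto\Delta(pG)$ preserves the invariant polynomials of degree at most $2D-2$. It is injective by the maximum principle, and hence surjective. Choose $G$ with $\Delta(pG)=\Delta F$ and replace $F$ by $F-pG$. ∎

### B. Proof of Lemma 2

For a polynomial $G$ of one Bernoulli variable, Taylor's formula gives $\mathbb EG=\big((1+\rho(\mathrm e^\partial-1))G\big)(0)$. Thus $\mathbb E[w(\partial)G]=G(1)-G(0)$, which proves the first claim. It also gives, for every polynomial $G$ in $\mathbf x$,
$$\mathbb E[(x_i-\rho)G]=\sigma^2\,\mathbb E[w(\partial_i)G],\qquad i\notin A. \tag{4}$$
Let $S$ be nonempty and disjoint from $A$. Iterating (4), the coefficient of $F$ on $\prod_{i\in S}\big((x_i-\rho)/\sigma\big)$ is $\Lambda(\mathsf Su_S)$, where $u_S=\sigma^{|S|}\prod_{i\in S}\partial_i$. The $u_S$ form an orthonormal basis of the range of the orthogonal projection $\mathsf P$. Parseval's identity proves the second claim. ∎

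### C. Proof of Lemma 3

Invariance gives $(\hat x_k\tau_k-\hat x_{-k}\tau_{-k})F=0$. Applying $\tau_{\mathbf k}$ and writing $G=\tau_{\mathbf k}F$, we get
$$\nu_k(\mathbf k)\,G=\hat x_{-k}\tau_{-k}G-\hat x_k\tau_kG .$$
For $k\ne0$ we have $\hat x_{-k}=\sum_i(x_i-\rho)\chi(ki)$. By (4), $\mathbb E[\hat x_{-k}H]=\mathbb E[(V\tau_k+B_k)H]$ for every polynomial $H$. When we take expectations in the display, the two terms $V\tau_k\tau_{-k}G$ cancel. What remains is $\Lambda(\mu)=\Lambda(\mathsf W\mu)$ for each unbalanced monomial $\mu$. ∎

## Appendix B. Proof of Theorem 1

Translate so that $b=0$, and fix $D$. Constants may depend on $D,\beta,\gamma$. The symbol $\lesssim$ hides a power of $\log M$, and *negligible* means $O(M^{-c})$ for some $c>0$.

By Bernstein's inequality, with probability tending to one,
$$|A|\lesssim\kappa,\qquad \max_{k\ne0}|\alpha_k|^2\lesssim\kappa . \tag{5}$$
We assume (5) except when computing moments over $A$. Let $\operatorname{ex}(\mathbf k)=\frac12\sum_k|\nu_k(\mathbf k)|$ be the number of nonzero entries left after cancelling opposite pairs. We use the weight
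$$\omega(\mathbf k)=\rho^{\operatorname{ex}(\mathbf k)} .$$
For the maps in Steps 1 and 2, each output monomial comes from $O(1)$ input monomials. Bounds on single monomials therefore give operator bounds.

**Step 1) The principal part of $\mathsf W$.** Fix $\mu=\tau_{\mathbf k}$, allowing $\mu=1$. Call a frequency *old* if it is zero or equals an entry of $\mathbf k$ up to sign. Call a tuple *fresh* if it has no old entry and its entries are distinct up to sign.

Consider the tuples $\mathbf l$ occurring in $\tau_h^{(m)}$. Suppose that $\mathbf l$ has $o$ old entries, and that cancelling $p$ opposite pairs among the others leaves $f$ entries with no further cancellation. There are $O(M^{p+\max(f-1,0)})$ such tuples, and $\operatorname{ex}(\mathbf k,\mathbf l)\ge\operatorname{ex}(\mathbf k)+f-o$. Since $m=o+2p+f$, their contribution to $\|\mu\tau_h^{(m)}\|_\omega^2/\|\mu\|_\omega^2$ is at most a constant times
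$$N^{-m}M^{p+\max(f-1,0)}\rho^{f-o}=\begin{cases}M^{-1}\kappa^{-o-p},&f\ge1,\\ \kappa^{-o-p},&f=0.\end{cases}$$
Tuples with $o=p=0$ and a repeated entry contribute $O(M^{-2})$.

Call $(m,h)$ *exceptional* if $m=1$ and $h$ is old, or if $(m,h)=(2,0)$. Only these cases allow $f=0$ and $o+p=1$. Since $\beta<1/4$, the ratio $M/\kappa^2$ is negligible. Hence
$$\frac{\|\mu\tau_h^{(m)}\|_\omega^2}{\|\mu\|_\omega^2}=\begin{cases}O(\kappa^{-1})&\text{in the exceptional cases},\\ O(M^{-1})&\text{otherwise}.\end{cases} \tag{6}$$
In the second case, the tuples that are not fresh contribute only $O(\kappa^{-2})$.

For $k\ne0$, (5) and (6) show that multiplication by either of the first two parts of (2) has squared norm $\lesssim\kappa$. For the third part, use
$$\sum_{a\in A}\chi(ka)\partial_a^m=\sum_h\alpha_{k-h}\tau_h^{(m)},\qquad \sum_h|\alpha_h|^2=M|A| .$$
On a fixed monomial, different $h$ give orthogonal terms and $O(1)$ of them are exceptional. The squared norm is therefore $\lesssim\rho^2(|A|+|A|^2/\kappa)\lesssim\rho^2\kappa$.

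In (3), the factor $\tau_{-k}$ multiplies the squared norm of $\mu$ by $O(1/\kappa)$, and $\tau_k$ multiplies it by $O(\rho^2/\kappa)$. Thus $\mathsf W$ has operator norm $\lesssim1$ for $\|\cdot\|_\omega$. It differs negligibly from the map that vanishes on balanced monomials and is otherwise given by
$$\mathsf W_0\mu=\frac{\mu\tau_{-k}}{\nu_k(\mathbf k)}\Bigg((1-\rho)\alpha_k+V\sum_{m\ge2}w_m\sum_{\substack{l_1+\dots+l_m=k\\ \mathbf l\text{ fresh}}}\tau_{\mathbf l}\Bigg). \tag{7}$$

Since $\mathsf W$ raises degrees, Lemma 3 gives $\Lambda=\Lambda\mathsf R$, where $\mathsf R=\Pi\sum_{j=0}^{2D}\mathsf W^j$. Let $g\in\mathcal U$ be the balanced polynomial with $\Lambda(\Pi u)=\langle u,g\rangle$ for all $u$. The two norms agree on balanced polynomials, so
$$\Lambda(u)=\langle\mathsf Ru,g\rangle,\qquad|\Lambda(u)|\lesssim\|u\|_\omega\|g\| . \tag{8}$$

**Step 2) The variance.** We claim that, uniformly in $F$ and in sets $A$ satisfying (5),
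$$\sqrt{\operatorname{Var}F}=(1+o(1))\|g\| . \tag{9}$$

Each term of $\mathsf S\mu-\mu$ replaces at least one factor $\tau_k$ by $w_m\tau_k^{(m)}$ with $m\ge2$. Terms containing $\tau_0^{(2)}$ annihilate the harmonic polynomial $F$. In the others, (6) shows that each replacement trades a factor of size $V^{-1/2}$ for one of size $O(M^{-1/2})$. So, modulo multiples of $\Delta$, the polynomial $\mathsf Su-u$ has $\omega$-norm $O(\sqrt\rho\,\|u\|)$. Also $\|u-\Pi u\|_\omega\le\sqrt\rho\,\|u\|$. By (8),
$$|\Lambda(\mathsf Su)-\langle u,g\rangle|\lesssim\sqrt\rho\,\|u\|\|g\| .$$
Lemma 2 now gives $\sqrt{\operatorname{Var}F}=\|\mathsf Pg\|+o(\|g\|)$.

It remains to bound $g-\mathsf Pg$. Harmonicity makes $g$ orthogonal to all multiples of $\Delta$, so its symmetric arrays satisfy
$$\sum_lg(l,-l,k_3,\dots,k_n)=0 . \tag{10}$$
In degree $n$, the array $\check g$ is invariant under a common shift of its indices. The indices with $i_1\in A$ therefore carry a fraction $|A|/M$ of its squared norm. For repeated indices, Parseval's identity gives
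$$\sum_{\mathbf i:\,i_1=i_2}|\check g(\mathbf i)|^2=M^{-n-1}\sum_{h,k_3,\dots,k_n}\Big|\sum_{k_1+k_2=h}g(\mathbf k)\Big|^2 .$$
The inner sum vanishes for $h=0$ by (10). For $h\ne0$, balance forces $k_1\in\{0,-k_3,\dots,-k_n\}$, so the sum has $O(1)$ terms. Repeated indices thus carry a fraction $O(1/M)$. Hence $\|g-\mathsf Pg\|=o(\|g\|)$, proving (9).

Let $\mathcal H$ be the space of balanced elements of $\mathcal U$ satisfying (10), and let $\mathsf H$ be the orthogonal projection onto it. Renaming $\tau_k$ as $\hat x_k$ shows that $\mathcal H$ has the same dimension as the harmonic invariant polynomials modulo constants. The conjugate-linear map $F\mapsto g$ is injective modulo constants, because a top-degree monomial $\hat x_{\mathbf k}$ of $F$ has $\Lambda(\tau_{\mathbf k})\ne0$. It is therefore onto $\mathcal H$. By Lemma 2, (8) and (9),
$$\mathrm{SNR}_D(A,0)=(1+o(1))\,\|\mathsf{HR}\,w(\partial_0)\|^2 . \tag{11}$$

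**Step 3) Expansion into trees.** We have $w(\partial_0)=\sum_{m,h}w_m\tau_h^{(m)}$. By Step 1 with $\mu=1$, its $\omega$-norm is $O(1)$, and its part on tuples that are not fresh is negligible. Up to a negligible error, we may thus compute $\mathsf Rw(\partial_0)$ by starting from fresh tuples and iterating (7).

Regard the initial entries as edges leaving a root. An application of (7) pairs one unpaired frequency with its negative. It then either ends that edge in a leaf or gives it at least two children whose frequencies sum to its own.

A *flow* on a tree assigns a value $k_e\in\mathbb Z_M$ to each edge, with conservation at the inner vertices. It is determined by arbitrary values on the $\ell=\ell(T)$ leaf edges. Call it *proper* if its values are nonzero and distinct up to sign. The iteration produces each *plane* tree (one with ordered children) with each proper flow exactly once.

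Put $J_k=V\tau_k\tau_{-k}$ and $z_k=\alpha_k/\sqrt\kappa$. Up to a negligible error, $\mathsf Rw(\partial_0)$ equals
$$u^*=\sum_Tw_Tu_T,\qquad u_T=M^{-\ell/2}\sum_{\text{proper flows}}\ \prod_{\text{leaf edges }e}z_{k_e}\prod_{\text{edges }e}J_{k_e}. \tag{12}$$
The sum is over plane trees with at most $D$ edges. The coefficient $w_T$ is the product, over the root and the inner vertices, of $w_m$, where $m$ is the number of children. Distinct products $\prod_eJ_{k_e}$ in (12) are orthonormal, so $\|u_T\|\lesssim1$.

We next show that $u_T-\mathsf Hu_T$ is negligible. Let $q=\tau_0^{(2)}$. The adjoint of multiplication by $\tau_k$ is $V^{-1}\partial/\partial\tau_k$. Hence $q^*q-qq^*=V^{-2}(2M+4n)$ in degree $n$, and $\|qv\|\ge\sqrt M\,\|v\|/V$. Since $u_T-\mathsf Hu_T$ is a multiple of $q$ orthogonal to $\mathcal H$,
$$\|u_T-\mathsf Hu_T\|\le M^{-1/2}\|Vq^*u_T\| .$$
On each product in (12), $Vq^*$ gives twice the sum over all ways of deleting one factor $J_{k_e}$. There are two cases.

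- If $e$ meets an inner vertex, its value is determined by the other edges. The resulting polynomial has norm $\lesssim1$.
- If $e$ joins the root to a leaf, deletion produces the factor $M^{-1/2}\sum z_k$, with $O(1)$ frequencies omitted. The full sum is zero because $0\notin A$. The factor is thus $\lesssim|A|/\sqrt{M\kappa}\lesssim1$.

Therefore $\|u_T-\mathsf Hu_T\|\lesssim M^{-1/2}$.

**Step 4) Inner products.** We claim that, in probability,
$$\langle u_T,u_{T'}\rangle\to\gamma^{\ell(T)}\,|\operatorname{Iso}(T,T')| , \tag{13}$$
where isomorphisms preserve the root but need not preserve the order of children.

The inner product is a sum over bijections $\phi$ between the edge sets, with a sign attached to each edge. The term for $\phi$ is
$$M^{-(\ell+\ell')/2}\sum\ \prod_{j=1}^{\ell}z_{k_j}\prod_{j=1}^{\ell'}z_{-k'_j}. \tag{14}$$
The sum runs over proper flows on $T$ that $\phi$ carries to flows on $T'$, and $k_j,k'_j$ are the leaf values.

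If $\ell\ne\ell'$, there are at most $M^{\min(\ell,\ell')}$ such flows, so (14) is negligible. Let $\ell=\ell'$. Each conservation law of $T'$ becomes a linear equation in $k_1,\dots,k_\ell$ with bounded integer coefficients. If one is not an identity, it has $O(M^{\ell-1})$ solutions, and (14) is again negligible. Otherwise the sum in (14) covers all but a fraction $O(1/M)$ of $\mathbb Z_M^\ell$.

For nonzero $h_1,\dots,h_t$, the joint cumulant over $A$ of $z_{h_1},\dots,z_{h_t}$ is
$$\kappa^{-t/2}\,C_t\,\big(M\,\mathbf 1[h_1+\dots+h_t=0]-1\big),$$
where $C_t=O(\rho^2)$ is the $t$-th cumulant of a Bernoulli$(\gamma\rho^2)$ variable. This tends to $\gamma$ if $t=2$ and $h_1+h_2=0$, and to zero uniformly otherwise. Up to $o(1)$, each moment is therefore a sum over pairings into opposite frequencies, with weight $\gamma$ per pair.

Outside a fraction $O(1/M)$ of the leaf values, two frequencies in (14) are opposite only when they are opposite as linear forms. Distinct edges of $T$ carry sums over distinct nonempty sets of leaves. So a pairing exists only if the forms $k'_j$ are a permutation of the forms $k_j$, and it is then unique. In that case corresponding edges have the same leaves below them, so $\phi$ is an isomorphism with all signs positive.

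The mean of (14) thus tends to $\gamma^\ell$ for isomorphisms and to zero for the other remaining $\phi$. Apply the same computation to two independent sets of leaf values. Pairings between the two sets occur on a fraction $O(1/M)$ of them, so the variance tends to zero. This proves (13).

A tree has $\prod m!/|\operatorname{Aut}T|$ plane versions, and $w_T\to1/\prod m!$. Hence $\|u^*\|^2\to\Sigma_D(\gamma)$. Together with (11) and Step 3, this proves part 1.

**Step 5) Summing the trees.** Call a tree *planted* if its root has one child. Let $\lambda^{(t)}$ be the sum of $\gamma^{\ell(T)}/|\operatorname{Aut}T|$ over planted trees of height at most $t$. Decomposing at the child of the root gives
$$\lambda^{(0)}=0,\qquad\lambda^{(t+1)}=\gamma+\sum_{m\ge2}\frac{(\lambda^{(t)})^m}{m!}.$$
This sequence increases to the least positive root $\lambda$ of $1+2\lambda-\mathrm e^\lambda=\gamma$, or to infinity if there is none. The left side has maximum $2\ln2-1$, attained at $\lambda=\ln2$. A general tree is a nonempty multiset of planted trees, so the total weight is $\mathrm e^\lambda-1$. This proves part 2 and the divergence in part 3.

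**Step 6) A test above the threshold.** Let $u^\circ$ be the planted part of (12), and let $\lambda_D$ be the planted part of $\Sigma_D(\gamma)$. By Step 2, we can choose $F$ with $g=\mathsf Hu^\circ$. By (8), (9) and (13), both its gap and its variance tend to $\lambda_D$. Also $\operatorname{Var}(F\mid x_0=0)\le\operatorname{Var}F/(1-\rho)$. It remains to bound the variance given $x_0=1$.

For planted $T$ and balanced $u,v\in\mathcal U$, we claim that
$$|\langle uv,u_T\rangle|\lesssim M^{-1/2}\|u\|\|v\| . \tag{15}$$
A factorization of $\prod_eJ_{k_e}$ into two nonconstant balanced monomials partitions the edges into nonempty sets $E_1,E_2$. Let $G_i$ be the group of flows vanishing on $E_i$. By Cauchy–Schwarz, this partition contributes
$$\lesssim M^{-\ell/2}\sqrt{|G_1||G_2|}\,\|u\|\|v\| .$$
Since $T$ is planted, some inner vertex meets both $E_1$ and $E_2$. The net inflow there along $E_1$ is, up to sign, a nonempty sum of leaf values. It maps the flow group onto $\mathbb Z_M$ and vanishes on $G_1\oplus G_2$. Thus $|G_1||G_2|\le M^{\ell-1}$, proving (15).

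Conditioning on $x_0=1$ replaces $A$ by $A\cup\{0\}$, which still satisfies (5). It replaces $\Lambda(u)$ by $\Lambda(u)+(1-\rho)\Lambda(u\,w(\partial_0))$. For balanced $u\in\mathcal U$, the polynomial $uF$ is invariant. Applying Lemma 3 to it gives
$$\Lambda(u\,w(\partial_0))=\langle u\,\mathsf Rw(\partial_0),g\rangle=\langle uu^*,u^\circ\rangle+o(\|u\|)=o(\|u\|).$$
Here we used (15) and the bound $\|uv\|=O(\|u\|\|v\|)$, valid in bounded degree.

The conditioning therefore changes $g$ by $o(1)$, and (9) gives $\operatorname{Var}(F\mid x_0=1)\to\lambda_D$. Threshold $\operatorname{Re}F$ midway between its conditional means. By Chebyshev's inequality, both error probabilities are at most $4/\lambda_D+o(1)$. Above the threshold $\lambda_D\to\infty$ as $D\to\infty$, which proves part 3. ∎

## Appendix C. Proof of Theorem 2

Put $s=2D+|A|+1\le3\kappa^{1/25}$ and $\delta=2s\kappa^{-1/4}$. All constants are now absolute, and $\kappa$ is large. We estimate norms through arrays that need not be symmetric, as (1) permits.

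**Step 1) A weight that records zero sums.** Extend a tuple of length $n$ by $k_0=-\sum_{j\ge1}k_j$. Call a permutation of $\{0,\dots,n\}$ *admissible* if the entries on each of its cycles sum to zero. With $\operatorname{cyc}$ the number of cycles, define
$$Z(\mathbf k)=\sum_{\pi\text{ admissible}}M^{\operatorname{cyc}(\pi)-1},\qquad\omega(\mathbf k)=M^{-n/2}Z(\mathbf k).$$
A single cycle is always admissible, so $\omega>0$. A balanced tuple has an admissible involution fixing $0$, so $\omega\ge1$ on balanced tuples. We need three further properties.

*Splitting.* Replace an entry $k_j$ by two entries $l$ and $k_j-l$. For $j=0$, this appends an arbitrary frequency. The sum over $l$ of the new values of $Z$ is at most $2(n+1)MZ(\mathbf k)$.

To see this, suppose first that the two new indices share a cycle. Deleting one gives a permutation admissible for $\mathbf k$, with at most $n+1$ preimages and $M$ choices of $l$. If they lie in different cycles, at most one $l$ is possible. Multiplying by their transposition maps this case injectively into the first and loses one cycle.

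*Merging.* Replacing two entries by their sum does not increase $Z$. Indeed, a permutation admissible for the merged tuple lifts by inserting one index directly after the other.

*Appending a pair.* For $l\ne0$, we have $Z(\mathbf k,l,-l)\le3(n+2)^2MZ(\mathbf k)$.

If the new indices form their own cycle, the contribution is $MZ(\mathbf k)$. If they share a longer cycle, deleting them bounds it by $(n+2)^2Z(\mathbf k)$. If they lie in different cycles, neither is a fixed point, and their transposition reduces to the preceding case at the cost of a factor $M$.

Since $V\ge N/2$, a split has norm at most $\delta$ on arrays. Appending a nonzero opposite pair has norm at most $\sqrt3\,s^2/V$. In both operations the output tuple determines the input.

Put $\eta=\sum_{m\ge2}2^m\delta^{m-1}=O(\delta)$. The three parts of (2), each multiplied by $\tau_{-k}$, have norms at most $|A|\delta$, $\sqrt3\,s^2\eta$ and $O(|A|\delta^2)$. For the middle one, append the pair $(-k,k)$ and split its second entry $m-1$ times. Similarly, $\mathsf S$ is a sum over patterns of splits. In operator norm for $\|\cdot\|_\omega$, we get
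$$\|\mathsf W\|=O(s^2\delta),\qquad\|\mathsf S-I\|\le(1+\eta)^{2D}-1=O(s\delta). \tag{16}$$

**Step 2) Repeated cells and anchors.** Let $K=\sup_{u\ne0}|\Lambda(u)|/\|u\|_\omega$, which is finite. We show that for balanced $u$,
$$|\Lambda(\mathsf S(\mathsf P-I)u)|=O\big(s^4(\delta+M^{-1/6})\big)\,K\|u\|_\omega . \tag{17}$$

First let $u$ be homogeneous of degree $n$. The map $\mathsf P$ multiplies $\check u(\mathbf i)$ by
$$\prod_{j=1}^n\Big(1-\sum_{h<j}\mathbf 1[i_j=i_h]-\sum_{a\in A}\mathbf 1[i_j=a]\Big).$$
Its expansion has at most $s^{2d}$ terms containing $d$ indicators. Fix one with $d\ge1$, and identify all anchors with the index $0$. The indicators then form a forest, which divides $\{0,\dots,n\}$ into $n+1-d$ blocks.

Write $\mathbf k\sim\mathbf l$ if the two tuples have the same sum on every block. By Fourier inversion, the chosen term sends $u$ to the array
$$v(\mathbf l)=M^{-d}\sum_{\mathbf k\sim\mathbf l}\zeta(\mathbf k,\mathbf l)\,u(\mathbf k),$$
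where $|\zeta|=1$ and $\zeta$ depends only on the entries in the block of $0$.

Call a block *null* if it has two indices, does not contain $0$, and has sum zero. There are at most $2^d$ possibilities for the set of null blocks. Restrict $v$ to one of them, of size $j$.

Each equivalence class now contains at most $s^{2d}M^{(2d+j)/3}$ balanced tuples. To prove this, choose for each balanced tuple an involution that matches opposite nonzero entries and fixes the zero entries, including $k_0$. At most $2d$ indices lie in nonsingleton blocks, so the involution has at most $s^{2d}$ restrictions to them. Fix one restriction.

An entry is known if it is fixed by the involution, lies in a singleton block, or is matched to a singleton block. The remaining pairs are the edges of a multigraph on the nonsingleton blocks. The block sums determine the values on a spanning forest from the values on the other edges.

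A component with $t$ indices in $p$ blocks contributes $t-p$ to $d$ and has at most $\lfloor t/2\rfloor-p+1$ free values. For $t\ge3$, this is at most $\frac23(t-p)$. For $t=2$, there is at most one free value, and none unless the block is null. The number of free values is thus at most $(2d+j)/3$, as required.

Merging and then splitting $d$ times gives $\sum_{\mathbf l\sim\mathbf k}Z(\mathbf l)\le(2sM)^dZ(\mathbf k)$. By Cauchy–Schwarz, the restricted array has squared norm at most
$$M^{-2d}\,s^{2d}M^{(2d+j)/3}\,(2sM)^d\,\|u\|_\omega^2=(2s^3)^dM^{-(d-j)/3}\|u\|_\omega^2 .$$

Now apply $\mathsf S$. A pattern that leaves both entries of a null block unsplit gives a multiple of $\tau_0^{(2)}$, on which $\Lambda$ vanishes. The other patterns have total norm at most
$$\big((1+\eta)^2-1\big)^j(1+\eta)^{n-2j}\le2(3\eta)^j .$$
Summing over all terms gives
$$|\Lambda(\mathsf S(\mathsf P-I)u)|\le2K\|u\|_\omega\sum_{d\ge1}\Big(2\sqrt2\,s^{7/2}\max(3\eta,M^{-1/6})\Big)^d .$$
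The ratio of this series is small because $M\ge\kappa$ and $s\le3\kappa^{1/25}$. Summing over the homogeneous parts of $u$ costs a further factor $\sqrt s$, which proves (17).

**Step 3) Closing the estimate.** For any $u\in\mathcal U$, Lemma 3 gives
$$\Lambda(u)=\Lambda(\mathsf{SP}\Pi u)-\Lambda(\mathsf S(\mathsf P-I)\Pi u)-\Lambda((\mathsf S-I)\Pi u)+\Lambda(\mathsf Wu).$$
Since $\|\Pi u\|\le\|\Pi u\|_\omega\le\|u\|_\omega$, Lemma 2 bounds the first term by $\sqrt{\operatorname{Var}F}\,\|u\|_\omega$. By (16) and (17), the other three total
$$O\big(s^5\kappa^{-1/4}+s^4\kappa^{-1/6}\big)K\|u\|_\omega=O(\kappa^{-1/150})\,K\|u\|_\omega .$$
For $\kappa\ge\kappa_0$, it follows that $K\le2\sqrt{\operatorname{Var}F}$.

Finally, $\sum_kZ(k)=2M$, so $\|\partial_b\|_\omega^2=2\sqrt M/V\le4\kappa^{-1/2}$. Each further factor $\partial_b$ multiplies the norm by at most $\delta$. Hence $\|w(\partial_b)\|_\omega^2\le5\kappa^{-1/2}$, and
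$$|\Lambda(w(\partial_b))|^2\le20\,\kappa^{-1/2}\operatorname{Var}F .$$
Lemma 2 completes the proof. ∎
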